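\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\numberwithin{equation}{section}

\title{Hawkes processes with the same time elapsed equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The age distribution of a stationary linear Hawkes process solves a time elapsed equation, whose firing rate carries the same information as the law of one inter-spike interval. We ask whether this law determines the process. It does if the branching ratio is at most $1/3$ and the kernel has a finite first moment. In general it does not: for every branching ratio in $[0.99,1)$ there are families of Hawkes processes, of arbitrarily large dimension, with exactly the same interval law. The reason is an index formula. Among kernels that decay regularly and satisfy a non-resonance condition, the local dimension of the family is generically the number of zeros, in a half-plane, of the Laplace transform of the mean cluster seen from its last point.
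\end{abstract}

\section*{Introduction}

The histogram of inter-spike intervals (ISI) is one of the most common summaries of a spike train. At equilibrium, it is also all that an age-structured model knows about a neuron. In the time elapsed equation of Pakdaman, Perthame and Salort \cite{PPS}, a neuron fires at a rate which depends on its age, that is, on the time since its last spike. In a steady state this rate is the hazard rate of the ISI law.

Chevallier, C\'aceres, Doumic and Reynaud-Bouret \cite{CCDR} attached an equation of this type to a general point process, the firing rate being the conditional expectation of the intensity given the age. Their main example is the linear Hawkes process, which is specified by a spontaneous rate $\mu$ and an interaction kernel $h$. They found that the firing rate then depends on $h$ through a nonlinear system of integral equations. It is not the simple synaptic term of \cite{PPS}, which was recovered later in a mean-field limit \cite{Chev}. This raises the reverse question. Passing from the process to its equation discards the whole past except the last spike, but it replaces one function on $\R_+$ by another. Can $(\mu,h)$ be recovered from the stationary equation, or equivalently from the ISI law?

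The direct problem has a long history. Hawkes and Oakes \cite{HO} expressed the interval law through the cluster representation, and Saichev and Sornette \cite{SS} studied it for earthquake models. It is known in seismology that this law reveals $\mu$ and the branching ratio $m=\int h$ \cite{Molchan,HSB}. For the kernel itself, the identification results that we know use other data. In particular, the mean rate and the covariance determine $(\mu,h)$ for every $m<1$, through a Wiener--Hopf equation \cite{Hawkes,BM}. Recent works exhibit Cox processes \cite{Petrillo} and reversible cluster processes \cite{KTBW} that share the law or the spectrum of a Hawkes process, but they do not compare two different Hawkes kernels. To our knowledge, neither a nonparametric uniqueness theorem nor a counterexample was available for the ISI law.

We show that the answer depends on the strength of the interaction. A kernel with $m\le1/3$ and a finite first moment is determined among all kernels, with a Lipschitz estimate. For every $m\in[0.99,1)$, on the contrary, there are manifolds of kernels, of arbitrarily large dimension, along which the ISI law is constant. For suitable $m$, one of these kernels can be a finite positive sum of exponentials, and all of them can be decreasing. These examples come from our main result, an index formula. It applies to a generic kernel among those that are comparable to a regularly decaying weight and satisfy a non-resonance condition. It gives the exact local dimension of the set of kernels with the same ISI law, as the number of zeros of a Laplace transform in a half-plane.

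Section~\ref{sec:setting} reduces the question to the gaps of a single cluster. Section~\ref{sec:back} contains the uniqueness theorem and the index formula. Section~\ref{sec:ex} applies the formula to several kinds of kernels. The proofs are given in two appendices.

\section{Stationary Hawkes processes and their time elapsed equation}\label{sec:setting}

\subsection{Clusters and gaps}

A \emph{kernel} is a non-negative function $h\in L^1(\R_+)$ with $m=m(h):=\int h<1$. We write $\bar h(x)=\int_x^\infty h$. For $\mu>0$, let $N$ be the stationary point process with finite mean rate and intensity
\[
\lambda(t)=\mu+\int_{-\infty}^{t-}h(t-x)\,N(\dd x).
\]
By \cite{HO}, $N$ is a union of independent copies of a \emph{cluster} $C$, shifted by the points of a Poisson process of rate $\mu$. The cluster consists of an ancestor at $0$ and its descendants, each point $a$ having a Poisson process of children with intensity $h(\cdot-a)$. Its genealogy is a Galton--Watson tree with Poisson$(m)$ offspring. Given the tree, the delays between parents and children are independent with density $h/m$. The size $|C|$ has moments of all orders, and
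\[
\P(|C|=1)=e^{-m},\qquad \E|C|=\frac1{1-m}.
\]

Let $L=\max C$. For $y\in C$, let $r(y)$ be the distance from $y$ to the next point of $C$, with $r(L)=\infty$.

\begin{defn}[Gap density]
The gap density $\gamma_h$ is the density of the measure $\E\sum_{y\in C\setminus\{L\}}\delta_{r(y)}$. We also set
\[
c_h(s)=\E\,\#\{y\in C:\ r(y)>s\}=1+\int_s^\infty\gamma_h .
\]
\end{defn}

The function $c_h$ decreases from $1/(1-m)$ to $1$. The label $h$ is dropped when there is no ambiguity.

\subsection{The information contained in the firing rate}

Let $S$ be the age at time $0$, that is, the distance to the last point of $N$ before $0$. Let $u$ be its density and $v(s)=\P(S>s)$. In the stationary case, the equation of \cite[Theorem 3.3]{CCDR} reads
\begin{equation}\label{eq:PPS}
u'(s)+\rho(s)u(s)=0,\qquad u(0)=\int_0^\infty\rho\,u,\qquad \rho(s)=\E[\lambda(0)\mid S=s].
\end{equation}
The ISI law is understood under the Palm probability $\P^0$ of $N$. The next statement is a convenient form of the classical formula for the void probability \cite{HO}.

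\begin{prop}\label{prop:reduction}
For every $\mu>0$ and every kernel $h$,
\[
v(s)=\exp\Big(-\mu\int_0^sc_h\Big),\qquad \rho=\mu c_h+\frac{\gamma_h}{c_h}\quad\text{a.e.}
\]
Each of the following objects determines the other three: the rate $\rho$, the law of the age, the ISI law, and the pair $(\mu,\gamma_h)$. They also determine $m$.
\end{prop}

Note that $\mu c_h(s)=\E[\lambda(0)\mid S\ge s]$ is the stationary version of the function $\Phi$ of \cite{CCDR}. By Proposition~\ref{prop:reduction}, our question does not involve $\mu$. It asks for a description of the class
\[
[h]=\{k\text{ kernel}:\ \gamma_k=\gamma_h\}.
\]

In \cite{CCDR}, Wold processes are described by an equation with one more variable, the previous ISI. With that extra variable, the inverse problem is easy.

\begin{prop}\label{prop:two}
Let $I_-$ and $I_+$ be the intervals before and after the point at $0$ under $\P^0$. For every $\mu>0$, every kernel $h$ and every $s\ge0$,
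\[
\lim_{t\to\infty}\P^0(I_+>s\mid I_->t)=\exp\Big(-\mu s-\int_0^sh\Big).
\]
Hence the joint law of two consecutive intervals determines $(\mu,h)$.
\end{prop}

Erasing the past by a long silence is a familiar device; see for instance \cite[Lemma 3.1]{Petrillo}. It is not available when a single interval is observed. Both propositions are proved in Appendix~\ref{app:basic}.

\section{From the PDE back to the point process}\label{sec:back}

\subsection{Uniqueness for weak interactions}

\begin{thm}\label{thm:unique}
Let $h$ be a kernel with $m\le1/3$ and $\int xh(x)\,\dd x<\infty$. Then $[h]=\{h\}$. Moreover, for every kernel $k$ with the same mass and a finite first moment,
\begin{equation}\label{eq:stab}
\|\bar h-\bar k\|_1\le15\,\|c_h-c_k\|_1 .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:unique}. No regularity or shape is assumed. The left-hand side of \eqref{eq:stab} is $m$ times the Wasserstein distance between the two delay laws.

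\subsection{The cluster seen from its last point}

To go beyond weak interactions, we look backward from the points that are followed by a long gap. For $s\ge0$, define the finite measures
\begin{equation}\label{eq:nu}
\nu^h_s=\E\sum_{y\in C:\,r(y)>s}\ \sum_{a\in C:\,a\le y}\delta_{y-a},
\qquad
\nu^h=\nu^h_\infty=\E\sum_{a\in C}\delta_{L-a}.
\end{equation}
They have the form $\nu_s=c(s)\delta_0+n_s(t)\,\dd t$ and $\nu=\delta_0+n(t)\,\dd t$. As $s\to\infty$, $\nu_s$ decreases to $\nu$, whose mass is $1/(1-m)$. The law of $L$ has been studied in \cite{HO,MR,DG}; here we need the mean profile of the cluster behind $L$.

\begin{prop}\label{prop:formula}
For every kernel $h$,
\begin{gather}
\gamma_h(s)=\int h(s+t)\,\nu^h_s(\dd t)\quad\text{for a.e. }s,\label{eq:gamma}\\
\int\bar h(t)\,\nu^h(\dd t)=e^m-1.\label{eq:last}
\end{gather}
\end{prop}

The proof is in Appendix~\ref{app:cut}. Informally, \eqref{eq:gamma} says that a small change $f$ in the far tail of $h$ changes the tail of $\gamma_h$ by $\int f(s+t)\nu(\dd t)$. The change $f(x)=e^{-zx}$ is therefore invisible, to first order, when $z$ is a zero of
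\[
\hat\nu_h(z)=\int e^{-zt}\,\nu^h(\dd t)=\E\sum_{a\in C}e^{-z(L-a)},\qquad \Re z\ge0 .
\]
Such a zero is not real, so the change oscillates. It is compatible with positivity only if it decays at least as fast as $h$. The next theorem makes this count exact.

\subsection{The index formula}

The decay of the kernel is measured by a weight $w$ with a rate $\sigma\in[0,\infty)$:

\medskip
\noindent$(\mathcal A_w^\sigma)$\quad
\begin{tabular}{|l}
$w:\R_+\to(0,\infty)$ is non-increasing, $w^\theta$ is integrable for some $\theta\in(0,1)$,\\
and $w(x+t)/w(x)\to e^{-\sigma t}$ as $x\to\infty$, for every $t\ge0$.
\end{tabular}
\medskip

\noindent Examples are $e^{-\sigma x}$ with $\sigma>0$, and $(1+x)^{-p}$ with $p>1$ and $\sigma=0$. Let $X_w\subset L^1(\R_+)$ be the Banach space of real functions with $\|f\|_w:=\|f/w\|_\infty<\infty$. Let $\mathcal K_w$ be the set of kernels $h$ such that $h/w$ and $w/h$ are essentially bounded. It is open in $X_w$.

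\begin{defn}[Non-resonance and index]
A kernel $h\in X_w$ is \emph{non-resonant} if $\hat\nu_h$ has no zero on the line $\Re z=\sigma$. Its \emph{index} is then
\[
d(h)=\#\{z:\ \Re z>\sigma,\ \hat\nu_h(z)=0\},
\]
counted with multiplicity. The set of non-resonant kernels in $\mathcal K_w$ is denoted by $\mathcal N_w$.
\end{defn}

\begin{thm}\label{thm:index}
Assume $(\mathcal A_w^\sigma)$. The set $\mathcal N_w$ is open in $X_w$, and $d$ is finite, even and locally constant on it. Moreover:
\begin{enumerate}
\item[(i)] The map $\Gamma:h\mapsto\gamma_h$ is real analytic from $\mathcal K_w$ to $X_w$. For $h\in\mathcal N_w$, its differential $\Gamma'(h)$ is a Fredholm operator of index $d(h)$.
\item[(ii)] Call $h\in\mathcal N_w$ \emph{regular} if $\Gamma'(h)$ is onto. The regular kernels form an open and dense subset of $\mathcal N_w$.
\item[(iii)] If $h$ is regular and $\eta>0$ is small enough, then
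\[
\{k\in[h]:\ \|k-h\|_1<\eta\}
\]
is a real analytic submanifold of $X_w$ of dimension $d(h)$. If $d(h)=0$, it reduces to $\{h\}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:index}. In (iii) the competitors $k$ are arbitrary kernels, with no assumption on their decay. The index explains the contrast with the covariance. The Wiener--Hopf equation of \cite{BM} has the spectral density as its symbol. This symbol is positive, so it cannot wind around the origin, whereas $\hat\nu_h$ can.

\section{Application to various kernels}\label{sec:ex}

The proofs for this section are in Appendix~\ref{app:ex}.

\subsection{When the index vanishes}

\begin{cor}\label{cor:zero}
Assume $(\mathcal A_w^\sigma)$ and let $h\in\mathcal K_w$. Suppose that $m\le1/2$, or that $h$ is log-concave. Then $h$ is non-resonant and $d(h)=0$. For all but finitely many $t\in(0,1]$, the kernel $th$ is isolated in $[th]$ for the $L^1$ norm.
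\end{cor}

In particular, the exponential kernel $m\beta e^{-\beta x}$ is locally determined by its ISI law for every $m$ outside a discrete subset of $(0,1)$.

\subsection{Bursts followed by a slow excitation}

A positive index appears when a kernel has two time scales. Suppose that the fast part is almost critical and the slow part is weak. Informally, most spikes then belong to large bursts, and a large burst triggers a few late spikes which themselves have few descendants. Seen from its last point, most of the cluster lies at a positive distance. The transform $\hat\nu_h$ resembles $\alpha+\alpha'e^{-z}$ with $\alpha'>\alpha>0$, which has infinitely many zeros in the right half-plane.

\begin{thm}\label{thm:twins}
Let $\ell\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every $m\in[0.99,1)$ there are a weight $w(x)=e^{-\sigma x}$ and a kernel $h\in\mathcal K_w$ of mass $m$ such that $[h]$ contains a real analytic submanifold of $X_w$ of dimension at least $\ell$.
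\item[(ii)] There is a kernel $h(x)=\sum_{i=1}^I\alpha_ie^{-\beta_ix}$, with all $\alpha_i,\beta_i>0$, such that a neighbourhood of $h$ in $[h]$ is a real analytic manifold of dimension at least $\ell$, made of Lipschitz and strictly decreasing kernels.
\end{enumerate}
\end{thm}

For each $\mu>0$, the Hawkes processes in such a family have the same mean rate, branching ratio, age distribution and ISI law, and the same equation \eqref{eq:PPS}. By Proposition~\ref{prop:two}, any two of them differ in the law of two consecutive intervals.

\section*{Conclusion}

The stationary time elapsed equation of a Hawkes process always retains $\mu$ and $m$. It retains the whole kernel when $m\le1/3$ and the first moment is finite. At a regular kernel it loses, locally, exactly $d(h)$ parameters, and this number can be arbitrarily large. The loss is a feature of equilibrium. For a process started with no past, the mean intensity $\Phi(t,0)$ of \cite{CCDR} solves $\Phi=\mu+h*\Phi$ and so determines $(\mu,h)$.

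We do not claim that the constants $1/3$, $1/2$ and $0.99$ are sharp, and the smallest branching ratio at which uniqueness fails is unknown. Theorem~\ref{thm:index} does not describe $[h]$ at resonant or non-regular kernels. Finally, our examples have exponential tails and we only prove that they can be chosen decreasing. Can two compactly supported kernels, or two completely monotone ones, have the same ISI law?

\appendix

\section{Proofs of the general results}

\subsection{Proof of Propositions \ref{prop:reduction} and \ref{prop:two}}\label{app:basic}

The number of clusters that meet a given interval of length $s$ is a Poisson variable with mean
\[
\mu\,\E\,\mathrm{Leb}(C+[0,s])=\mu\,\E\sum_{y\in C}\min(r(y),s)=\mu\int_0^sc .
\]
This gives $v$. Hence $u=\mu cv$, and \eqref{eq:PPS} gives $\rho=-u'/u=\mu c+\gamma/c$. Conversely, $\rho$ determines the probability density $u$. The function $-v'/v=\mu c$ determines $\mu$, its limit at infinity. It therefore determines $\gamma=-c'$ and $m=1-1/c(0)$. The age law and the ISI law determine each other by the Palm--Khinchin formula $u(s)=\P^0(I_+>s)/\E^0I_+$ \cite{DVJ}. This proves Proposition~\ref{prop:reduction}.

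Apply the Mecke formula \cite[Theorem 4.1]{LP} to the Poisson process of clusters. The points $T$ of $N$ with no other point in $[T-t,T+s]$ have mean rate
\[
\mu\,v(t+s)\ \E\,\#\{y\in C:\ C\cap[y-t,y+s]=\{y\}\}.
\]
The probability $\P^0(I_+>s\mid I_->t)$ is this quantity divided by its value at $s=0$. For large $t$ only the ancestor can be counted. By dominated convergence, the expectation thus tends to $\P(C\cap(0,s]=\emptyset)=\exp(-\int_0^sh)$. Also $v(t+s)/v(t)\to e^{-\mu s}$. This proves the limit. The function $\mu s+\int_0^sh$ determines $\mu$, its slope at infinity, and then $h$. \qed

\subsection{Proof of Proposition \ref{prop:formula}}\label{app:cut}

For $b\in C\setminus\{0\}$, let $p(b)$ be the parent of $b$. Let $b+C_b$ be the set formed by $b$ and its descendants, and let $C^b$ be the rest of the cluster. The Mecke formula, applied to the children of each point, gives for every measurable $F\ge0$
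\begin{equation}\label{eq:cut}
\E\sum_{b\in C\setminus\{0\}}F\big(C^b,p(b),b-p(b),C_b\big)
=\int_0^\infty h(x)\,\E\sum_{a\in C}F(C,a,x,C')\,\dd x,
\end{equation}
where $C'$ is an independent copy of $C$.

Each finite gap ends at exactly one point $b\ne0$. The descendants of $b$ lie to its right, so this gap starts at the last point $y$ of $C^b$ before $b$, and $y\ge p(b)$. By \eqref{eq:cut}, for $\varphi\ge0$,
\[
\int\varphi\,\gamma=\int_0^\infty h(x)\,\E\sum_{\substack{a,y\in C\\a\le y}}\varphi(a+x-y)\,\mathbf 1_{0<a+x-y<r(y)}\,\dd x .
\]
The change of variable $s=a+x-y$ gives \eqref{eq:gamma}.

Next, $b$ is the last point of $C$ if and only if $b>\max C^b$ and $C_b=\{0\}$. So \eqref{eq:cut} gives
\[
1-e^{-m}=\P(L>0)=e^{-m}\,\E\sum_{a\in C}\bar h(L-a),
\]
which is \eqref{eq:last}. \qed

\subsection{Proof of Theorem \ref{thm:unique}}\label{app:unique}

We may assume $m>0$. We have $\int_0^\infty(c_h-1)=\E L$. Keeping only the clusters of size two, and bounding $L$ by the sum of all delays, we get
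\[
e^{-2m}\int xh(x)\,\dd x\le\E L\le\frac1{1-m}\int xh(x)\,\dd x .
\]
So every $k\in[h]$ has mass $m$ and a finite first moment, and it suffices to prove \eqref{eq:stab}.

Put $D=\bar k-\bar h$. Let $\psi=1$ where $D\ge0$ and $\psi=-1$ elsewhere, and let $\varphi(x)=\int_0^x\psi$. For a finite set $A\subset\R$, let $G(A)$ be the sum of $\varphi$ over the lengths of the gaps between consecutive points of $A$. Let $\E_\theta$ refer to the kernel $(1-\theta)h+\theta k$. Then
\begin{equation}\label{eq:EG}
\E_1G(C)-\E_0G(C)=\int\psi\,(c_k-c_h)\le\|c_k-c_h\|_1 .
\end{equation}

The law of the tree does not depend on $\theta$, and $|G(C)|$ is at most the sum of the delays. Given a tree with $j$ vertices, the expectation of $G(C)$ is therefore a polynomial in $\theta$ whose derivative is $O(j^2)$ on $[0,1]$. We may thus differentiate the law of each delay in turn. Using \eqref{eq:cut},
\[
\frac{\dd}{\dd\theta}\E_\theta G(C)=\int(k-h)(x)\,\Psi_\theta(x)\,\dd x,
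\qquad
\Psi_\theta(x)=\E_\theta\sum_{a\in C}G_a(x),
\]
where $G_a(x)=G\big(C\cup(a+x+C')\big)$.

The function $G_a$ is Lipschitz with constant $|C|+|C'|$. Call a gap \emph{mixed} if it has one end in $C$ and the other in $a+x+C'$. For a.e.\ $x$, the derivative $G_a'(x)$ is the sum of $\pm\psi(\text{length})$ over the mixed gaps, with the sign $+$ when the right end is the moving one. There are three cases.
\begin{itemize}
\item If $a=L$, the only mixed gap is $(a,a+x)$, so $\psi(x)G_a'(x)=1$.
\item If $a$ is the point just before $L$, then $\psi(x)G_a'(x)\ge-1$. Indeed, if $a+x>L$ there is a single mixed gap. If $a+x<L$, the gap $(a,a+x)$ contributes $1$, and at most two other gaps are mixed.
\item For any other $a$, at most $2|C'|$ gaps are mixed, so $\psi(x)G_a'(x)\ge-2|C'|$.
\end{itemize}
By Fubini's theorem, $\Psi_\theta$ is Lipschitz and $\psi\Psi_\theta'\ge\kappa(m)$ a.e., where
\[
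\kappa(m)=1-\P(|C|\ge2)-2\,\E|C'|\ \E(|C|-2)_+
=e^{-m}-\frac2{1-m}\Big(\frac1{1-m}-2+e^{-m}\Big).
\]
The last bracket is non-negative and increasing in $m$. Hence
\[
\kappa(m)\ge\kappa(1/3)=\tfrac32-2e^{-1/3}>\tfrac1{15}.
\]
Since $k-h=-D'$, $D(0)=0$ and $xD(x)\to0$, an integration by parts gives
\[
\frac{\dd}{\dd\theta}\E_\theta G(C)=\int D\,\Psi_\theta'=\int|D|\,\psi\Psi_\theta'\ge\frac{\|D\|_1}{15}.
\]
Integrating in $\theta$ and using \eqref{eq:EG} proves \eqref{eq:stab}. \qed

\subsection{Proof of Theorem \ref{thm:index}}\label{app:index}

The letter $M$ denotes constants that may change from line to line.

\subsubsection{Three facts on Fredholm operators}

\begin{itemize}
\item[(F1)] (Krein \cite{Krein}.) Let $q\in L^1(\R_+)$. Suppose that $1+\int_0^\infty e^{-zt}q(t)\,\dd t$ has no zero on $\Re z=0$ and has $d$ zeros in $\Re z>0$. Then $\phi\mapsto\phi+\int_0^\infty\phi(\cdot+t)q(t)\,\dd t$ maps $L^\infty(\R_+)$ onto itself, with a null space of dimension $d$.

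\item[(F2)] Call an operator on $X_w$ \emph{negligible} if it is a norm limit of operators $K$, each satisfying a bound $\|Kf\|_w\le M\|f\|_1$. Adding a negligible operator to a Fredholm operator gives a Fredholm operator with the same index. The same holds on $L^\infty(0,R)$.

\item[(F3)] (\cite[Section XI.8]{GGK}.) If $T(t)$, $t\in[0,1]$, is a real analytic family of Fredholm operators, then $\dim\ker T(t)$ equals its minimum outside a finite set.
\end{itemize}

Here is the justification of (F2). If such a $K$ is bounded below on a closed subspace of $X_w$, the norms $\|\cdot\|_w$ and $\|\cdot\|_1$ are equivalent there. After division by $w$, this subspace is closed in $L^1(w\,\dd x)$ and consists of bounded functions. By Grothendieck's theorem \cite[Theorem 5.2]{Rudin}, it is finite-dimensional. Thus $K$ is strictly singular. Strictly singular perturbations preserve the Fredholm property and the index \cite{Kato}, and so do perturbations of small norm.

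\subsubsection{Analyticity}

For a functional $F$ of the cluster, the branching construction gives
\begin{equation}\label{eq:trees}
\E F(C)=\sum_{j\ge1}\frac{e^{-jm(h)}}{(j-1)!}\sum_{\mathfrak t}\int_{\R_+^{j-1}}F(C_{\mathfrak t,x})\prod_{e}h(x_e)\,\dd x .
\end{equation}
Here $\mathfrak t$ runs over the $j^{j-2}$ trees on $\{1,\dots,j\}$, rooted at $1$. The set $C_{\mathfrak t,x}$ is obtained by giving the delay $x_e$ to each edge $e$.

Apply \eqref{eq:trees} to the functionals in \eqref{eq:nu}, whose total variation is at most $j^2$. The right-hand side makes sense for complex $h\in L^1$. Since $j^{j-2}/(j-1)!\le e^j$, its $j$th term has total variation at most
\[
j^2e^{j(1-\Re m(h))}\|h\|_1^{j-1},
\]
uniformly in $s$. The series therefore converges locally uniformly on the open set
\[
\mathcal O=\{h\in L^1:\ \|h\|_1<e^{\Re m(h)-1}\},
\]
which contains all kernels because $m<e^{m-1}$ for $m<1$. So $h\mapsto(\nu_s^h)_{s\in[0,\infty]}$ is holomorphic on $\mathcal O$, for the supremum over $s$ of the total variation norm.

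Define
\[
P_hf(s)=\int f(s+t)\,\nu_s^h(\dd t).
\]
As $w$ is non-increasing, $\|P_hf\|_w\le\sup_s\|\nu^h_s\|\,\|f\|_w$. Hence $h\mapsto P_h$ is analytic from $\mathcal O$, with the $L^1$ norm, to the bounded operators on $X_w$. By \eqref{eq:gamma}, $\Gamma(h)=P_hh$, and this formula extends $\Gamma$ analytically to $\mathcal O\cap X_w$. Differentiating,
\begin{equation}\label{eq:diff}
\Gamma'(h)=P_h+K_h,\qquad
K_hf(s)=\int h(s+t)\,\big(\partial_h\nu_s^h[f]\big)(\dd t),\qquad
\|K_hf\|_w\le M\|f\|_1 .
\end{equation}

By the Riemann--Lebesgue lemma, $\hat\nu_h(z)\to1$ as $|z|\to\infty$ in $\Re z\ge0$. The zeros of $\hat\nu_h$ in this closed half-plane thus form a compact set, and $d(h)$ is finite when $h$ is non-resonant. It is even because no zero is real and the zeros come in conjugate pairs. Since $|\hat\nu_k-\hat\nu_h|\le\|\nu^k-\nu^h\|$, Rouch\'e's theorem shows that non-resonance and the value of $d$ persist under small $L^1$ perturbations.

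\subsubsection{Computation of the index}

The next lemma completes the proof of (i).

\begin{lem}\label{lem:fred}
Let $h\in X_w$ be a non-resonant kernel. Then $P_h$ and $\Gamma'(h)$ are Fredholm operators of index $d(h)$ on $X_w$.
\end{lem}

\begin{proof}
If $h=0$, both are the identity. Otherwise, given the tree, the difference of two distinct points of $C$ is a signed sum of independent delays. Its density is thus at most $\|h\|_\infty/m$. It follows that
\begin{equation}\label{eq:n}
0\le n\le n_s\le n_0\in L^1\cap L^\infty,\qquad \|n_s-n\|_1\to0\quad\text{as }s\to\infty .
\end{equation}
Let
\[
Vf(s)=w(s)\int\frac{f(s+t)}{w(s+t)}\,e^{-\sigma t}\,\nu(\dd t).
\]
The isometry $f\mapsto f/w$ turns $V$ into the operator of (F1) with $q(t)=e^{-\sigma t}n(t)$. So $V$ is Fredholm of index $d(h)$. The same is true of $cV$, because $1\le c\le1/(1-m)$. Now
\[
(P_h-cV)f(s)=w(s)\int_0^\infty\frac{f(s+t)}{w(s+t)}\,E(s,t)\,\dd t,
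\qquad
E(s,t)=\frac{w(s+t)}{w(s)}\,n_s(t)-c(s)e^{-\sigma t}n(t).
\]
We have $|E(s,t)|\le Mn_0(t)$. By \eqref{eq:n}, $(\mathcal A_w^\sigma)$ and dominated convergence, $\int|E(s,t)|\,\dd t\to0$ as $s\to\infty$. So $P_h-cV$ is the norm limit, as $R\to\infty$, of the operators obtained by restricting $E$ to $[0,R]^2$. The image of $f$ under such an operator has norm at most $M\|f\|_1/w(2R)$. Hence $P_h-cV$ is negligible. So is $K_h$, by \eqref{eq:diff}, and (F2) concludes.
\end{proof}

We record a consequence. Choose $\phi_1,\dots,\phi_J\in C_c^\infty(0,\infty)$ which separate the points of the finite-dimensional space $\ker P_h$. The map $f\mapsto\big(P_hf,(\int f\phi_i)_i\big)$ is injective with closed range. Therefore
\begin{equation}\label{eq:apriori}
\|f\|_w\le M\Big(\|P_hf\|_w+\sum_i\Big|\int f\phi_i\Big|\Big),\qquad f\in X_w .
\end{equation}

\subsubsection{Density of the regular kernels}

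Surjectivity is an open condition, so only density has to be proved in (ii). It follows from the next lemma with $k_0=h$ and $k_1=g$.

\begin{lem}\label{lem:generic}
Let $h\in\mathcal N_w$. There are a weight $w_1$ with $X_w\subset X_{w_1}$ continuously, an open ball $B\subset X_{w_1}$ centred at $h$, and an open set $B_0\subset B$, with the following properties.
\begin{enumerate}
\item[(a)] $B_0$ contains a bounded kernel $g$ with compact support, which is continuous if $h$ is.
\item[(b)] If $k_0\in B\cap\mathcal K_w$ and $k_1\in B_0\cap X_w$, then $k_t=(1-t)k_0+tk_1$ is a regular element of $\mathcal N_w$, of index $d(h)$, for all small $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $d=d(h)$. Choose $\theta<1$ so close to $1$ that $w^{\theta^2}$ is integrable and $\hat\nu_h$ has no zero in the strip $\theta^2\sigma\le\Re z\le\sigma$. The weight $w_1=w^\theta$ satisfies $(\mathcal A_{w_1}^{\theta\sigma})$. Moreover $w/w_1\to0$ at infinity, and $w_1(x)=O(e^{-\theta^2\sigma x})$.

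By Lemma~\ref{lem:fred}, $\Gamma'(h)$ is Fredholm of index $d$ on $X_{w_1}$. Take $B\subset\mathcal O$ so small that, for all $k\in B$, the same is true of $\Gamma'(k)$, and $\hat\nu_k$ has no zero in the strip and $d$ zeros to its right. Let $B_0$ be the set of $k\in B$ such that $\Gamma'(k)$ is onto $X_{w_1}$. It is open, and it is the set where the null space has its smallest possible dimension $d$.

\emph{Proof of (a).} Let $g_0=\chi h$, where $\chi$ is continuous with values in $[0,1]$, equal to $1$ on $[0,R-1]$ and to $0$ on $[R,\infty)$. Since $w/w_1\to0$, we have $g_0\in B$ for large $R$. Let $g=\vartheta g_0$ with $\vartheta\in[0,1]$.

A finite gap is never longer than the delay of the point that ends it. Thus $\nu_s^g=\nu^g$ for $s>R$. Also $K_gf(s)=0$ for $s>R$. Hence
\begin{equation}\label{eq:tail}
\Gamma'(g)f(s)=\int f(s+t)\,\nu^g(\dd t),\qquad s>R .
\end{equation}
In particular, $\Gamma'(g)$ preserves $L^\infty(0,R)$. Call $T(\vartheta)$ its restriction to this space. By \eqref{eq:diff} and \eqref{eq:n}, $T(\vartheta)$ is the multiplication by $c_g$ plus a negligible operator, so it is Fredholm. Since $T(0)$ is the identity, (F3) lets us fix $\vartheta$ close to $1$ such that $g\in B$ and $T(\vartheta)$ is injective.

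Let $f\in X_{w_1}$ satisfy $\Gamma'(g)f=0$, and put $\phi(s)=e^{\theta^2\sigma s}f(R+s)$. Then $\phi$ is bounded. By \eqref{eq:tail}, it lies in the null space of (F1) for $q(t)=e^{-\theta^2\sigma t}n^g(t)$, which has dimension $d$. The map $f\mapsto\phi$ is injective because $T(\vartheta)$ is. So $\dim\ker\Gamma'(g)\le d$, and $g\in B_0$.

\emph{Proof of (b).} The segment $(k_t)$ lies in $B$ and ends in $B_0$. By (F3), for all but finitely many $t$, the null space of $\Gamma'(k_t)$ in $X_{w_1}$ has dimension $d$. Its null space in the smaller space $X_w$ then has dimension at most $d$. For small $t$, the kernel $k_t$ belongs to $\mathcal N_w$ and has index $d$. By Lemma~\ref{lem:fred}, $\Gamma'(k_t)$ is then onto $X_w$.
\end{proof}

\subsubsection{The class of a regular kernel}

Let $h$ be regular. By the analytic implicit function theorem, $h$ has a neighbourhood $U\subset\mathcal K_w$ such that $[h]\cap U$ is a real analytic submanifold of dimension $d(h)$. It remains to show that every $k\in[h]$ which is close to $h$ in $L^1$ belongs to $U$.

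Since $\nu_s^k\ge\delta_0$, formula \eqref{eq:gamma} gives $0\le k\le\gamma_k=\gamma_h$. Thus $k\in X_w$ and $\|k\|_w\le\|\gamma_h\|_w$. The equality $P_kk=P_hh$ can be written
\[
P_h(k-h)=(P_h-P_k)k .
\]
If $\|k-h\|_1$ is small, the right-hand side has norm at most $M\|k-h\|_1$. Then \eqref{eq:apriori} gives $\|k-h\|_w\le M\|k-h\|_1$. This proves (iii). \qed

\section{Proofs for the examples}\label{app:ex}

\subsection{Proof of Corollary \ref{cor:zero}}

If $m\le1/2$, then $\int n=m/(1-m)\le1$. Hence $|\hat\nu_h(z)-1|<1$ for $\Re z\ge0$, $z\neq0$, and $\hat\nu_h(0)>0$.

If $h$ is log-concave, note that $x^{-1}\log h(x)\to-\sigma$ by $(\mathcal A_w^\sigma)$. Concavity then gives $h(x+t)\ge e^{-\sigma t}h(x)$, so that $\bar h(t)\ge me^{-\sigma t}$. By \eqref{eq:last},
\[
\hat\nu_h(\sigma)\le\frac{e^m-1}m<2 .
\]
Hence $|\hat\nu_h(z)-1|\le\hat\nu_h(\sigma)-1<1$ for $\Re z\ge\sigma$.

In both cases $h$ is non-resonant with index $0$, and the same argument applies to $th$ for $t\in(0,1]$. So $\Gamma'(th)$, $t\in[0,1]$, is an analytic family of Fredholm operators of index $0$, equal to the identity at $t=0$. By (F3) it is invertible outside a finite set, and Theorem~\ref{thm:index}(iii) concludes. \qed

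\subsection{Kernels with many zeros}

In this subsection, $h$ may be a measure on $[0,\infty)$ of mass $m<1$. The cluster is then counted with multiplicity, and $\nu^h=\E\sum_{a\in C}\delta_{L-a}$ as before.

\begin{lem}\label{lem:weak}
Let $h_i\to h$ weakly, all these measures having the same mass $m\in(0,1)$. If $\hat\nu_h$ has at least $\ell$ zeros in $\Re z>0$, then so does $\hat\nu_{h_i}$ for large $i$.
\end{lem}

\begin{proof}
Build all the clusters on the same tree, with delays that converge almost surely. Dominated convergence, with the bound $|C|$, shows that $\hat\nu_{h_i}\to\hat\nu_h$ pointwise and boundedly. The convergence is therefore locally uniform in $\Re z>0$, and Hurwitz's theorem applies.
\end{proof}

\begin{lem}\label{lem:burst}
Let $h=(1-\varepsilon)\delta_0+\varepsilon^2g$, where $0<\varepsilon<1$ and $g$ is a measure on $(0,\infty)$ of mass $\beta<1/\varepsilon$. Let $\nu^*\le\nu^h$ be the contribution to $\nu^h$ of the points located at $0$. Then $\nu^h-\nu^*$ has mass $\beta/(1-\beta\varepsilon)$, and for $t\ge0$
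\begin{equation}\label{eq:burst}
\frac{1-\varepsilon U(t)}{\sqrt{1+2U(t)}}\le\varepsilon\,\nu^*([0,t])\le\frac1{\sqrt{1+2U(t)}},
\end{equation}
where $U$ is a function such that
\[
0\le U(t)-g((t,\infty))\le\varepsilon\beta\big(\sqrt{1+2\beta}-1\big).
\]
\end{lem}

\begin{proof}
Let $Z$ be the number of points at $0$. It is the total progeny of a Poisson$(1-\varepsilon)$ Galton--Watson tree, so $\nu^*$ has mass $\E Z=1/\varepsilon$. Since $1-m=\varepsilon(1-\beta\varepsilon)$, the first claim follows.

The function $F(x)=1-\E e^{-xZ}$ satisfies $1-F=\exp(-x-(1-\varepsilon)F)$. With $Y=F/(1-F)$, this gives
\[
x=\varepsilon F-\log(1-F)-F,\qquad F'=\frac1{\varepsilon+Y}\ge\frac{1-F}{\varepsilon+F}.
\]
From $F^2/2\le-\log(1-F)-F\le Y^2/2$ we obtain $\varepsilon+F\le\sqrt{\varepsilon^2+2x}\le\varepsilon+Y$. Consequently
\begin{equation}\label{eq:F}
F(\varepsilon^2x)\le\varepsilon\big(\sqrt{1+2x}-1\big)\le\varepsilon x,
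\qquad
\frac{1-\varepsilon x}{\sqrt{1+2x}}\le\varepsilon F'(\varepsilon^2x)\le\frac1{\sqrt{1+2x}} .
\end{equation}

Given $Z$, the children that these $Z$ points have in $(0,\infty)$ form a Poisson process of intensity $Z\varepsilon^2g$. Each of them starts an independent cluster. With $U(t)=\int\P(x+L>t)\,g(\dd x)$, we therefore have
\[
\nu^*([0,t])=\E\big[Z\,\mathbf 1_{L\le t}\big]=\E\big[Ze^{-Z\varepsilon^2U(t)}\big]=F'(\varepsilon^2U(t)).
\]
Finally, $0\le U(t)-g((t,\infty))\le\beta\,\P(L>0)=\beta F(\varepsilon^2\beta)$. The remaining claims follow from \eqref{eq:F}.
\end{proof}

\begin{lem}\label{lem:zeros}
Let $\ell\ge1$. In each of the following classes there is a kernel $h_0$ such that $\hat\nu_{h_0}$ has at least $\ell$ zeros in $\Re z>0$:
\begin{enumerate}
\item[(a)] the bounded kernels with compact support and any prescribed mass $m\in[0.99,1)$;
\item[(b)] the kernels $\alpha e^{-Ax}+\alpha'e^{-x}$ with $\alpha,\alpha'>0$ and $A>1$.
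\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $\varepsilon\in(0,0.011]$ with $\varepsilon(1-4\varepsilon)=1-m$, and take $g=4\delta_1$ in Lemma~\ref{lem:burst}. Then $\nu^h$ is carried by the integers, $U(0)\ge4$ and $U(1)\le8\varepsilon$. By \eqref{eq:burst},
\[
(1-m)\,\nu^h(\{1\})\ge(1-4\varepsilon)\Big(\frac{1-8\varepsilon^2}{\sqrt{1+16\varepsilon}}-\frac13\Big)\ge0.956\,\Big(0.92-\frac13\Big)>\frac12 .
\]
So more than half of the mass of $\nu^h$ is at $1$. The series $\sum_j\nu^h(\{j\})\zeta^j$ is therefore negative at $\zeta=-1$. It is positive at $\zeta=0$, so it vanishes at $-e^{-x_0}$ for some $x_0>0$. Thus $\hat\nu_h$ vanishes at $x_0+(2j+1)\pi i$ for every integer $j$. Convolve $h$ with the uniform law on $[0,\eta]$, and apply Lemma~\ref{lem:weak} as $\eta\to0$.

(b) Take $g(\dd x)=\frac12e^{\tau-x}\,\dd x$, with $\tau>0$. By Lemma~\ref{lem:burst}, $\varepsilon\nu^h([0,t])\to(1+e^{\tau-t})^{-1/2}$ boundedly as $\varepsilon\to0$. Hence, locally uniformly in $\Re z>0$,
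\[
\frac{\varepsilon\,\hat\nu_h(z)}z\longrightarrow\Lambda_\tau(z):=\int_0^\infty\frac{e^{-zt}}{\sqrt{1+e^{\tau-t}}}\,\dd t .
\]
The substitution $t=\tau y$ gives
\[
\frac{e^{\tau/2}}\tau\,\Lambda_\tau\Big(\frac12+\frac\xi\tau\Big)
=\int_0^\infty\frac{e^{-\xi y}}{\sqrt{1+e^{\tau(y-1)}}}\,\dd y
\ \xrightarrow[\tau\to\infty]{}\ \int_0^1e^{-\xi y}\,\dd y,
\]
locally uniformly in $\xi\in\mathbb C$. The limit vanishes at every non-zero multiple of $2\pi i$. By Hurwitz's theorem, we can fix $\tau$ large, and then $\varepsilon$ small, so that $\hat\nu_h$ has at least $\ell$ zeros in $\Re z>0$. Replace $\delta_0$ by $Ae^{-Ax}\,\dd x$, and apply Lemma~\ref{lem:weak} as $A\to\infty$.
\end{proof}

\subsection{Regularity inside a class}

\begin{lem}\label{lem:mono}
Let $h\in\mathcal N_w$ be absolutely continuous, with $h'\in X_w$. Every $k\in[h]$ close enough to $h$ in $X_w$ has an absolutely continuous version, and $\|k'-h'\|_w\le M\|k-h\|_w$.
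\end{lem}

\begin{proof}
For $\eta>0$, let $\Delta_\eta f=(f(\cdot+\eta)-f)/\eta$. From $\Gamma(k)=P_kk$ we get
\[
\Delta_\eta\Gamma(k)=P_k\Delta_\eta k+Q_\eta(k),
\qquad
Q_\eta(k)(s)=\int k(s+\eta+t)\,\frac{\nu^k_{s+\eta}-\nu_s^k}{\eta}(\dd t).
\]
Consider the expansion \eqref{eq:trees} of $\nu^k_{s+\eta}-\nu^k_s$. The integrand vanishes unless the difference of some ordered pair of points lies in $(s,s+\eta]$. For a given pair, fix all the delays except one on the path that joins them. The remaining delay is then confined to an interval of length $\eta$. Therefore, also for complex $k$,
\[
\|Q_\eta(k)\|_w\le\|k\|_w\,\|k\|_\infty\sum_{j\ge2}j^4e^{j(1-\Re m(k))}\|k\|_1^{j-2}.
\]
So the maps $Q_\eta$ are holomorphic and uniformly bounded on a complex ball around $h$. By Cauchy's estimates they are Lipschitz on a smaller ball, uniformly in $\eta$.

Let $k\in[h]$ be close to $h$, and put $f=k-h$. Then
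\[
P_k\Delta_\eta f=(P_h-P_k)\Delta_\eta h+Q_\eta(h)-Q_\eta(k).
\]
Since $\|\Delta_\eta h\|_w\le\|h'\|_w$, the right-hand side has norm at most $M\|f\|_w$. For $k$ close to $h$, estimate \eqref{eq:apriori} still holds with $P_k$ in place of $P_h$. Moreover $|\int\phi_i\,\Delta_\eta f|\le\|\phi_i'\|_\infty\|f\|_1$. Hence $\|\Delta_\eta f\|_w\le M\|f\|_w$, with $M$ independent of $\eta$. Letting $\eta\to0$ gives the same bound for the distributional derivative of $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twins}}

Let $h_0$ be given by either part of Lemma~\ref{lem:zeros}, and let $m$ be its mass. The zeros of $\hat\nu_{h_0}$ in $\Re z>0$ are countable. We can thus choose $\sigma\in(0,1)$ such that at least $\ell$ of them lie to the right of the line $\Re z=\sigma$ and none lies on it. Let $w(x)=e^{-\sigma x}$. For small $\eta>0$, the kernel
\[
h_1=(1-\eta)h_0+\eta\,m\sigma w
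\]
has mass $m$, belongs to $\mathcal N_w$, and has index $d\ge\ell$.

\emph{Proof of (i).} Start from Lemma~\ref{lem:zeros}(a). Let $W$ be an open neighbourhood of $h_1$ in the affine hyperplane $\{\int k=m\}$ of $X_w$, made of elements of $\mathcal N_w$ of index $d$. The map $\Gamma$ sends $W$ into the affine hyperplane $\{\int\gamma=m/(1-m)\}$. As a map between these hyperplanes, its differential is still Fredholm of index $d$.

Choose $h\in W$ where the dimension $d'$ of the null space of this differential is minimal. Then $d'\ge d$. By the inverse function theorem, there are analytic local coordinates near $h$ in which the map reads
\[
(x,y)\mapsto(x,H(x,y)),\qquad y\in\R^{d'} .
\]
The null space at $(x,y)$ has dimension $d'-\operatorname{rank}\partial_yH(x,y)$. By minimality, $\partial_yH$ vanishes near $h$. So $\Gamma$ is constant on the $d'$-dimensional submanifold through $h$ on which $x$ is fixed.

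\emph{Proof of (ii).} Start from Lemma~\ref{lem:zeros}(b), so that $h_1$ is a positive sum of three exponentials. Apply Lemma~\ref{lem:generic} to $h_1$. The kernel $g\in B_0$ is continuous with compact support, so $g/w$ is a continuous function of $e^{-\sigma x}\in[0,1]$. By the Weierstrass theorem, $B_0$ contains a function
\[
k_1(x)=\sum_{i=1}^Ja_ie^{-i\sigma x},\qquad a_i\in\R .
\]
For small $\eta'>0$, the kernel $k_0=h_1+\eta'\sum_{i=1}^Je^{-i\sigma x}$ belongs to $B\cap\mathcal K_w$. For small $t>0$, the kernel $h=(1-t)k_0+tk_1$ is then regular of index $d$. It is a finite sum of exponentials with positive coefficients, and its smallest rate is $\sigma$.

By Theorem~\ref{thm:index}(iii), a neighbourhood of $h$ in $[h]$ is a real analytic manifold of dimension $d\ge\ell$. Finally, $h'\in X_w$ and $h'\le-w/M$. By Lemma~\ref{lem:mono}, every $k\in[h]$ close enough to $h$ has a bounded and almost everywhere negative derivative. \qed

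\end{document}
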